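# Consistency Without Identifiability: Sharp Context Laws for World Models of Integrable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobrin and Chmiel [1] argued that a World Model with representation bias $\kappa$ stays within tolerance $\delta$ for about $\delta/\kappa$ steps when its biases do not cancel, and that attention changes this horizon by an unspecified factor depending on context length. We determine the worst-case growth of that factor for a model that samples each token from its exact conditional law given the last $L$ tokens. No assumption about cancellation is made. For integrable systems we prove three results: (1) every encoder with uniformly small bias has horizon above $L\sqrt{\log L}$, outside a set of lengths of logarithmic density zero; (2) if the bias is small only in mean square and causes no phase slips, the same holds with $L(\log L)^{1/3}$; and (3) neither exponent can be raised, even for deterministic encoders. More generally, for unipotent torus maps whose orbits separate like $t^d$, the exponents are $1/(d+1)$ and $1/(2d+1)$. An integral test decides exactly which growth rates can be guaranteed.

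## 1 Introduction

A generated trajectory can look correct in every short clip and still end in the wrong place. If the encoder loses information, a clip is compatible with several orbits. As old tokens leave the context, the model can pass from one of these orbits to another without producing an implausible clip.

**The coherent account.** Klindt, LeCun, and Balestriero [2] characterized when LeJEPA recovers the latent state linearly. Dobrin and Chmiel [1] study the bias left when it does not. Their Bias Coherence assumption makes this bias accumulate linearly, and attention enters only through a constant.

**Why shear matters.** The orbital and billiard systems of [1] are not chaotic, but their neighboring orbits drift apart in phase. A model of such a system must retain a frequency as well as a position. Context helps it estimate the frequency, while the dynamics amplifies each error in that estimate.

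**This paper.** We ask how much horizon context is guaranteed to buy from a fixed encoder, when all we know is that its bias is small. Our contributions are:

1. **A law for uniform bias.** The horizon is always superlinear in $L$. Its critical growth in integrable systems is $L\sqrt{\log L}$ (Theorem 2).
2. **A different law for mean-square bias.** The critical growth falls to $L(\log L)^{1/3}$ (Theorem 3). Sub-Gaussian tails do not restore the uniform law.
3. **Matching encoders.** Both laws are exact, in every degree of shear (Theorem 5 and Corollary 6).

## 2 The Context Length Problem

**Setup.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The state $z_t\in\mathbb T^n$ follows $z_{t+1}=W(z_t)$ and has an invariant law $p$. The encoder emits tokens $Y_t=z_t+b_t$, with bias $b_t\in\mathbb R^n$. A model receives the prompt $Y_{1-L},\dots,Y_0$ and generates $\hat Y_1,\hat Y_2,\dots$. Its error and horizon are
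$$
\epsilon_{L,t}^2=\mathbb E\,\mathrm{dist}(\hat Y_t,z_t)^2,\qquad
T_L^*(\delta)=\min\{t\ge0:\epsilon_{L,t}>\delta\},
$$
where the distance is the flat one and $\min\emptyset=\infty$.

**The information bound.** Sharan et al. [3] bound the average one-step relative entropy of a length-$L$ predictor by $\mathcal I/L$, where $\mathcal I$ is the mutual information between past and future. Summing this bound controls a rollout for order $L/\mathcal I$ steps. For a continuous state, $\mathcal I$ can be infinite.

**The role of decoding.** The law $\delta/\kappa$, multiplied by $L$, does occur. It can occur even when the next-token law is known exactly.

**Proposition 1 (Greedy Coherence).** *Let $W$ be a circle rotation, let $p$ be uniform, and let $0<\kappa,\delta\le1$. There is a random encoder with $|b_t|\le\kappa$ such that, for every $L\ge2$, always emitting the most probable next token gives horizon at most $(1+\delta/\kappa)L$.*

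The rest of the paper concerns sampling.

## 3 Shear Worlds and the Ideal Sampler

**Definition 1 (Shear World).** A shear world is a map $W(z)=Jz+z_*$ of $\mathbb T^n$, with $J$ a unipotent integer matrix, together with any invariant probability law $p$. Its *degree* is the least $d\ge0$ with $(J-\mathrm{Id})^{d+1}=0$.

**Definition 2 (Encoder).** An encoder is a bias process $b_t$, jointly stationary with $z_t$, whose *residual*
$$\rho_t=b_t-Jb_{t-1}$$
satisfies the no-slip condition $|\rho_t|<\pi$ almost surely. Its *uniform bias* is $\kappa=\operatorname{ess\,sup}|b_0|$, and its *mean-square bias* is $\sigma=(\mathbb E|b_0|^2)^{1/2}$. It is *deterministic* if $b_t=b(z_t)$ for a measurable $b$.

The no-slip condition is automatic when $(1+\|J\|)\kappa<\pi$. It makes $\rho_t$ the shortest lift of $Y_t-W(Y_{t-1})$, hence a function of two consecutive tokens.

**Definition 3 (Ideal Sampler).** Set $\hat Y_t=Y_t$ on the prompt. The ideal sampler of context $L$ draws each new token, with fresh randomness, from the conditional law of $Y_1$ given $Y_{1-L},\dots,Y_0$, evaluated at its latest $L$ tokens.

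This is the population target of next-token training. From now on $T_L^*$ is its horizon.

## 4 Main Results

Write $O_j=\{L:2^j\le L<2^{j+1}\}$ for the $j$th octave of context lengths. The next two theorems hold in every shear world of degree $d$, with a constant $C_0$ depending only on $J$.

**Theorem 2 (Uniform Bias Law).** *For every encoder with $\kappa<\infty$ there are numbers $\beta_j\ge0$, with $\sum_j\beta_j\le C_0\kappa$, such that*
$$\epsilon_{L,t}^2\le C_0\kappa^2+\beta_j(1+t/L)^{d+1}\qquad(L\in O_j,\ t\ge0).$$
*Consequently, if $\delta^2>C_0\kappa^2$,*
$$
\sum_{j\ge0}\ \max_{L\in O_j}\left(\frac{L}{L+T_L^*(\delta)}\right)^{d+1}\le\frac{C_0\kappa}{\delta^2-C_0\kappa^2}.\tag{1}
$$

An encoder can therefore hold the horizon near $L$ on only a limited number of octaves. In particular, $T_L^*/L\to\infty$. The effective per-step bias $\delta/T_L^*$ is $o(1/L)$, even if no amount of context identifies the state.

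**Theorem 3 (Mean-Square Bias Law).** *For every encoder with $\sigma<\infty$ there are numbers $\beta'_L\ge0$, with $\sum_L\beta'_L/L\le C_0\sigma^2$, such that*
$$\epsilon_{L,t}^2\le C_0\sigma^2+\beta'_L(1+t/L)^{2d+1}\qquad(L\ge1,\ t\ge0).$$
*Consequently, if $\delta^2>C_0\sigma^2$,*
$$
\sum_{L\ge1}\frac1L\left(\frac{L}{L+T_L^*(\delta)}\right)^{2d+1}\le\frac{C_0\sigma^2}{\delta^2-C_0\sigma^2}.\tag{2}
$$

Both proofs are unchanged if the tokens carry additional jointly stationary data. Thus $z_t+b_t$ may be any readout of a larger embedding.

### 4.1 From Local Realism to Temporal Consistency

Let $\hat\rho_t$ be the shortest lift of $\hat Y_t-W(\hat Y_{t-1})$. Put $\hat b_t=b_t$ on the prompt and $\hat b_t=J\hat b_{t-1}+\hat\rho_t$ for $t\ge1$. Then $\hat Y_t=z_t+\hat b_t$.

> **Lemma 4 (Local Realism).** Any $L+1$ consecutive tokens of the rollout, prompt included, have the law of $L+1$ consecutive true tokens. For each integer interval $V\subset(-L,\infty)$ with $|V|\le L$, there is a random vector $\zeta$, on an extended probability space, such that $(\hat b_s-J^s\zeta)_{s\in V}$ has the law of $(b_s)_{s\in V}$.

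On each window, the rollout error is a copy of the bias plus a polynomial of degree at most $d$. The task is to bound how quickly this polynomial changes from window to window. For Theorem 2 we locate it using the *maxima* of the bias on blocks. Expected maxima increase with block length and are bounded, so their increments are summable. For Theorem 3 we use block *averages*, whose increments are only square-summable.

The exponents have an informal explanation. One mistake of height $k^{-d}$ grows to order one after $k$ windows. Causing it once every $k$ windows costs the encoder $k^{-d-1}$ in the first accounting and $k^{-2d-1}$ in the second. A finite total must be shared among $\log L$ octaves.

### 4.2 Exactness

Let $\mathcal W_d$ be the shear world on $\mathbb T^{d+1}\times\mathbb T\times\mathbb T$, with uniform law, given by
$$
W(x,\theta,y)=(Ux,\theta+\alpha,y),\qquad Ux=(x_0+x_1,\dots,x_{d-1}+x_d,x_d),
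$$
where $\alpha/\pi$ is irrational. It has degree $d$. Set
$$q=d+1\ \text{ for uniform bias},\qquad q=2d+1\ \text{ for mean-square bias}.$$

**Theorem 5 (Matching Encoders).** *Fix either measure of bias. Let $g$ be a positive sequence with*
$$\sum_j\max_{L\in O_j}\bigl(L/g(L)\bigr)^q<\infty.$$
*Then $\mathcal W_d$ has deterministic encoders of arbitrarily small bias such that $T_L^*(\delta)\le g(L)$ for all sufficiently large $L$ and all $\delta\le1$.*

One encoder serves all these context lengths. For uniform bias, the hypothesis on $g$ is also necessary, by (1), with no regularity assumed of $g$.

**Corollary 6 (Integral Test).** *Fix either measure of bias, and let $g$ be positive and nondecreasing. The statement*
$$\limsup_{L\to\infty}T_L^*(\delta)/g(L)=\infty$$
*holds for every degree-$d$ world, encoder and tolerance covered by (1), respectively (2), if and only if*
$$\sum_L\frac{L^{q-1}}{g(L)^q}=\infty.$$
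*Moreover, for every such encoder and every $M>0$, the set of $L$ with $T_L^*(\delta)\le ML(\log L)^{1/q}$ has logarithmic density zero.*

## 5 The Three Regimes

**Oscillators.** Harmonic oscillators in action-angle coordinates have degree zero. The two laws agree.

**Integrable systems.** On a compact action-angle chart [4], an integrable time step is $(\theta,I)\mapsto(\theta+\omega(I),I)$, with $\omega$ Lipschitz. For small $c>0$, the map $(\theta,I)\mapsto(\theta,\omega(I),cI)$ is a bi-Lipschitz embedding into a torus. It carries the dynamics to $(\theta,\omega,I')\mapsto(\theta+\omega,\omega,I')$, which has degree one. Theorems 2 and 3 therefore cover nonlinear integrable systems, with readouts in the chart and adjusted constants. The extremal world $\mathcal W_1$ is a free rotor together with a harmonic oscillator.

**Higher shear.** Skew shifts supply every further degree. The table gives the critical horizons. In each entry, raising the exponent of the logarithm makes the guarantee false.

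| World | Uniform bias | Mean-square bias |
|---|---|---|
| Oscillator | $L\log L$ | $L\log L$ |
| Integrable | $L(\log L)^{1/2}$ | $L(\log L)^{1/3}$ |
| Degree $d$ | $L(\log L)^{1/(d+1)}$ | $L(\log L)^{1/(2d+1)}$ |

## 6 Related Work

**Prediction from short contexts.** The closest general theory is [3] and its extension to continuous states [5]. These bound average one-step risk. Stoica, Friedlander, and Söderström [6] compute how the frequency bias of linear autoregression decreases with order, for sinusoids in additive noise. Here the bias may depend on the state and be correlated on all time scales, and the predictor is nonlinear. We know of no earlier sharp horizon law for integrable systems in this generality, or of the separation between the two measures of bias.

**Rollout error.** Conradie et al. [7] give multi-step error bounds for Koopman approximations on a chosen dictionary. Cao, Deng, and Kersting [8] show that sliding-window simulators of oscillators carry evicted history through their generated frames. Yellin Bergovoy, David, and Gower [9] measure how many windows a fact survives in a language model. At fixed $L$ and $d=1$, Theorem 3 gives error $O(\sigma t^{3/2})$, the rate Brouwer [10] found for independent rounding errors.

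**Borrowed tools.** The first step of Theorem 3 adapts the forward-backward martingale method of Lyons and Zheng [11], also used in [12]. Gao's union bound [13] is a related estimate for products of projections. For $d=0$ this step and a telescoping sum suffice, and we do not count that case of Theorem 3 as a contribution. The block-average identity is the Haar, or Allan, variance decomposition [14]. The idea that bounded noise is best located through its extremes is familiar from consistent reconstruction [15]. Our extremal encoders use discrete B-splines and a truncation of Calderón–Zygmund type.

## 7 Limitations

**The model is ideal.** We do not bound the data or computation needed to learn the conditional law.

**The tolerance exceeds the bias.** The results concern drift above the representation error. They are consistent with the readout floor of [1].

**The mean-square law excludes slips.** We have not proved Theorem 3 without the no-slip condition.

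**The laws are worst-case.** The extremal encoders are measurable constructions, and we do not claim that training produces them. Other encoders can do much better. An injective deterministic encoder causes no drift at all.

**Chaos is not covered.** The proofs need polynomial separation of orbits.

## 8 Conclusion

For a sampled World Model of an integrable system, a small representation bias places no context-independent ceiling on the horizon. The guaranteed horizon exceeds the context length by a power of its logarithm. The power is $1/2$ for uniform bias and $1/3$ for mean-square bias, and both values are exact.

## Appendix A: Full Proofs

Constants $C$ depend only on $J$. Put $N=J-\mathrm{Id}$. For all integers $s$ we have $J^s=\sum_{r=0}^d\binom sr N^r$, a polynomial in $s$.

Fix a power of two $K\ge2d+2$. For $L\in O_j$ with $2^j\ge K$, set $m=2^j/K$ and define integer blocks $B_i=((i-1)m,im]$. Write
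$$X_s=(Y_{s-L+1},\dots,Y_s),\qquad X_s^+=(Y_{s-L},\dots,Y_s).$$
Hats denote the corresponding objects in the rollout.

### Proof of Proposition 1 (Greedy Coherence)

Let $b_t$ be a stationary Markov chain, independent of the state, with these transitions:

- From $0$, stay with probability $1/4$ and move to $\kappa$ with probability $3/4$.
- From $\kappa$, stay with probability $1/4$ and move to each of $i\kappa/9$, $1\le i\le4$, with probability $3/16$.
- From $i\kappa/9$, move to $0$.

A window is equivalent to its first token, which is independent of the chain, and $L-1$ increments of the chain. Each nonzero increment identifies the state reached. If all increments vanish, the states $0$ and $\kappa$ are equally likely. The most probable next increment is then $+\kappa$, with probability $3/8$.

Greedy decoding therefore emits $+\kappa$ at some time in $[1,L]$. It then emits zeros until that increment leaves the window, and repeats with period $L$. Hence $\hat b_{kL}\in\{k\kappa,(k+1)\kappa\}$. For $k=\lfloor\delta/\kappa\rfloor+1$, both values lie in $(\delta,\pi)$. ∎

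### Proof of Lemma 4 (Local Realism)

If $\hat X_{s-1}$ has the true law, so does $\hat X_s^+$, by Definition 3. By stationarity, so does $\hat X_s$. Induction proves the first claim.

Draw $(b'_s)_{s\in V}$ from the conditional law of the biases on $V$ given the tokens on $V$, evaluated at the rollout. It has the law of $(b_s)_{s\in V}$. Both $b'$ and $\hat b$ solve $u_s=Ju_{s-1}+\hat\rho_s$ within $V$, so their difference has the form $J^s\zeta$. ∎

### Proof of Theorem 2 (Uniform Bias Law)

The case $t=0$ is immediate. For $L<K$, Lemma 4 gives $|\hat\rho_s|\le C\kappa$, so $|\hat b_t|\le C\kappa(1+t/L)^{d+1}$. Since the torus has diameter $\pi\sqrt n$, these finitely many octaves may take $\beta_j=C\kappa$.

Now let $L\in O_j$ with $2^j\ge K$. Fix a coordinate, and write $\xi_s,\hat\xi_s$ for that coordinate of $b_s,\hat b_s$. The sequence
$$a_\ell=\mathbb E\max_{1\le s\le\ell}\xi_s$$
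is nondecreasing and lies in $[-\kappa,\kappa]$. Thus $\eta_j=a_{2^j}-a_{2^j/K}$ satisfies
$$\eta_j\ge0,\qquad\sum_j\eta_j\le2\kappa\log_2K.\tag{3}$$

**Step 1: a polynomial envelope on each window.** For $i\ge0$ let $V_i=B_{i-K+1}\cup\dots\cup B_i$, which has $2^j\le L$ points. Lemma 4 gives a random polynomial $\Pi_i$, of degree at most $d$, such that $\xi^{(i)}=\hat\xi-\Pi_i$ has the true law on $V_i$. Take $\Pi_0=0$. Define
$$P_i=\Pi_i+\max_{V_i}\xi^{(i)}.$$
Then $0\le P_i-\hat\xi\le2\kappa$ on $V_i$, and $P_0$ is a constant of modulus at most $\kappa$. For a block $B\subset V_i$, the gap
$$\Gamma_{i,B}=\min_B(P_i-\hat\xi)=\max_{V_i}\xi^{(i)}-\max_B\xi^{(i)}$$
is nonnegative and has expectation $\eta_j$.

**Step 2: adjacent envelopes are close.** Put $Q_i=P_i-P_{i-1}$. On any block $B\subset V_{i-1}\cap V_i$, both envelopes lie above $\hat\xi$. Therefore
$$\min_BQ_i\le\Gamma_{i,B},\qquad\max_BQ_i\ge-\Gamma_{i-1,B}.$$
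By continuity, some real $x_B$ in the convex hull of $B$ satisfies
$$|Q_i(x_B)|\le\Gamma_{i,B}+\Gamma_{i-1,B}.$$

Apply this to the $d+1$ blocks $B_{i-1},B_{i-3},\dots,B_{i-2d-1}$, all of which lie in the overlap. The resulting points are at least $m$ apart. If $t\in B_k$ and $1\le i\le k$, they are within $(k+K)m$ of $t$. Lagrange interpolation gives
$$\mathbb E|Q_i(t)|\le2(d+1)(k+K)^d\eta_j.$$

**Step 3: summation.** For $t\in B_k$,
$$\hat\xi_t=\bigl(\hat\xi_t-P_k(t)\bigr)+P_0+\sum_{i=1}^kQ_i(t).$$
Since $k\le1+2Kt/L$, it follows that
$$\mathbb E(|\hat\xi_t|-3\kappa)_+\le C\eta_j(1+t/L)^{d+1}.$$
Let $\Xi$ be the sum of $(|\hat\xi_t|-3\kappa)_+$ over the coordinates. The distance from $\hat Y_t$ to $z_t$ is at most $3\sqrt n\,\kappa+\min(\Xi,\pi\sqrt n)$. Its square is at most $18n\kappa^2+2\pi\sqrt n\,\Xi$. Together with (3), this proves the error bound.

For each finite $T_L^*$, the bound at $t=T_L^*$ gives
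$$\left(\frac{L}{L+T_L^*}\right)^{d+1}\le\frac{\beta_j}{\delta^2-C_0\kappa^2}.$$
Summing over $j$ proves (1). ∎

### Proof of Theorem 3 (Mean-Square Bias Law)

Assume $t\ge1$. Let $f(X_s)=\mathbb E[b_s\mid X_s]$, and let $\Sigma_L$ be the covariance matrix of $b_0-f(X_0)$.

**Step 1: two martingales.** Define functions of $X_s^+$ by
$$F_s=\mathbb E[b_{s-1}\mid X_s^+]-f(X_{s-1}),\qquad H_s=\mathbb E[b_s\mid X_s^+]-f(X_s).$$
Because $\rho_s$ is a function of $X_s^+$,
$$\rho_s=f(X_s)-Jf(X_{s-1})+H_s-JF_s.$$
By Lemma 4 this identity holds in the rollout as well. Iterating it gives
$$
\hat b_t=f(\hat X_t)+J^t\bigl(b_0-f(X_0)\bigr)+\sum_{s=1}^tJ^{t-s}\hat H_s-\sum_{s=1}^tJ^{t-s+1}\hat F_s.\tag{4}
$$

The windows $\hat X_s$ form a Markov chain, and $\hat X_s^+$ is a function of $(\hat X_{s-1},\hat X_s)$. Hence
$$\mathbb E[\hat F_s\mid\hat X_0,\dots,\hat X_{s-1}]=0,\qquad\mathbb E[\hat H_s\mid\hat X_s,\dots,\hat X_t]=0.$$
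The terms within each sum in (4) are therefore orthogonal.

Given $X_s^+$, the vectors $b_s$ and $Jb_{s-1}$ have the same estimation error. Orthogonality of conditional expectations yields
$$\mathrm{Cov}(H_s)=\Sigma_L-\Sigma_{L+1},\qquad\mathrm{Cov}(JF_s)=J\Sigma_LJ^\top-\Sigma_{L+1}.$$
Set
$$S_0=\operatorname{tr}\bigl(J^t\Sigma_L(J^t)^\top\bigr),\qquad S_1=\sum_{k=0}^{t-1}\operatorname{tr}\bigl(J^k(\Sigma_L-\Sigma_{L+1})(J^k)^\top\bigr).$$
The four terms of (4) have second moments at most $\sigma^2$, $S_0$, $S_1$ and $S_0+S_1$. Thus
$$\epsilon_{L,t}^2\le4\sigma^2+8S_0+8S_1.$$

Let $v_{r,L}=\operatorname{tr}(N^r\Sigma_L(N^r)^\top)$. This is the least mean-square error for estimating $N^rb_0$ from the prompt. It is nonincreasing in $L$ and at most $C\sigma^2$. Expanding $J^k$ in powers of $N$ gives
$$S_0\le C\sum_{r=0}^dt^{2r}v_{r,L},\qquad S_1\le C\sum_{r=0}^dt^{2r+1}(v_{r,L}-v_{r,L+1}).$$
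The asserted error bound follows with
$$\beta'_L=C\sum_{r=1}^dL^{2r}v_{r,L}+C\sum_{r=0}^dL^{2r+1}(v_{r,L}-v_{r,L+1}).$$
In $\sum_L\beta'_L/L$, the term $r=0$ telescopes. By summation by parts, it remains to prove
$$\sum_LL^{2r-1}v_{r,L}\le C\sigma^2\qquad(1\le r\le d).\tag{5}$$

**Step 2: estimating the shear.** Lengths $L<K$ contribute at most $C\sigma^2$ to (5). Let $L\in O_j$ with $2^j\ge K$, and let a bar with subscript $i$ denote the average over $B_i$.

For a real polynomial $P$ of degree at most $d$, the average $\bar P_i$ is a value of $P$ in the convex hull of $B_i$. Lagrange interpolation gives
$$\sup_{[-Km,Km]}|P|\le C\max_{0\le i\le d}|\bar P_{-2i}|.$$
So these $d+1$ averages determine $P$. After rescaling, equivalence of norms bounds the $r$th derivative on this interval by $Cm^{-r}$ times the same maximum. The $r$th forward difference can therefore be written
$$\Delta^rP(0)=\sum_{i=0}^d\mu_i\bar P_{-2i},\qquad\sum_i|\mu_i|\le Cm^{-r},\qquad\sum_i\mu_i=0,$$
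where the last identity follows by taking $P=1$.

Apply this coordinatewise to $P(s)=J^sb_0$, for which $\Delta^rP(0)=N^rb_0$. For $s$ in the prompt, $b_s-J^sb_0$ is a linear combination of observed residuals. Hence $N^rb_0-\sum_i\mu_i\bar b_{-2i}$ is a function of the prompt. Using it as an estimator,
$$v_{r,L}\le\mathbb E\Bigl|\sum_i\mu_i\bar b_{-2i}\Bigr|^2\le Cm^{-2r}\,\mathbb E|\bar b_1-\bar b_0|^2.$$
The second inequality uses $\sum_i\mu_i=0$ and stationarity.

Put $\nu_m=\mathbb E|m^{-1}\sum_{s=1}^mb_s|^2$. The parallelogram law gives $\mathbb E|\bar b_1-\bar b_0|^2=4(\nu_m-\nu_{2m})$. Thus octave $j$ contributes at most $C(\nu_m-\nu_{2m})$ to (5). Summing over $m=1,2,4,\dots$ gives at most $C\nu_1=C\sigma^2$. This proves (5), and evaluating the error bound at $t=T_L^*$ proves (2). ∎

### Proof of Theorem 5 (Matching Encoders)

The encoder adds pulses whose times are visible to the model and whose signs are hidden. Each pulse consists of kicks that cancel. A model with a short context forgets the sign between kicks, so its own kicks do not cancel.

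**Step 1: parameters.** Fix a small $\varepsilon>0$. Put
$$n_j=2^{j+1},\qquad g_j=\min_{L\in O_j}g(L),\qquad k_j=g_j/n_j,\qquad A=4^{d+1}.$$
The hypothesis says that $\sum_jk_j^{-q}<\infty$. Choose integers $R_j,\lambda_j$ as follows.

- *Uniform bias:* $R_j=R$, a large constant, and $\lambda_j=\lfloor g_j/(2R)\rfloor$.
- *Mean-square bias, $d\ge1$:* $\lambda_j=(d+3)n_j$ and $R_j=\lfloor g_j/(2\lambda_j)\rfloor$.

For $d=0$ the uniform construction proves both assertions. We use only scales $j\ge j_0$, with $j_0$ chosen last. Since $k_j\to\infty$, we may assume
$$\lambda_j\ge(d+3)n_j,\qquad R_j\ge4A^2,\qquad g_j/2\le t_j:=2R_j\lambda_j\le g_j.$$
Choose rationally independent numbers $\gamma_j$ with
$$A/\sqrt{R_j}<\gamma_j\binom{t_j}{d}<2A/\sqrt{R_j}.\tag{6}$$

**Step 2: the schedule.** Expand $y/2\pi$ in binary. Let $y^\circ$ be obtained by erasing, that is, setting to zero, the even-position digits beyond a cutoff so large that $|y-y^\circ|\le\varepsilon$. The erased digits supply independent fair signs $\chi_j$. The odd-position digits supply independent uniform phases $u_j\in\mathbb T$. The signs are independent of $(\theta,y^\circ)$, and the phases are functions of $y^\circ$.

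By irrationality, choose an integer $\ell_j$ and $\tau_j\in(\lambda_j-1,\lambda_j)$ with $\ell_j\alpha\equiv2\pi/\tau_j\pmod{2\pi}$. Schedule a pulse of scale $j$ to start at every time $t$ with
$$\ell_j\theta_t+u_j\in[0,2\pi/\tau_j)\pmod{2\pi}.$$
These start times have intensity $1/\tau_j$ and gaps $\lambda_j-1$ or $\lambda_j$. Different scales have independent schedules.

**Step 3: the pulses.** Let $e$ be the last basis vector of $\mathbb R^{d+1}$. A pulse of scale $j$ starting at $t_0$ adds $\chi_j\gamma_j\psi_j(t-t_0)$ to the $x$ coordinates, where
$$\psi_j(t)=\sum_{\substack{0\le i\le d+1\\ in_j\le t}}(-1)^i\binom{d+1}{i}U^{t-in_j}e.$$
Since $(\mathrm{Id}-U^{-n_j})^{d+1}=0$, the pulse vanishes outside its *span* $[t_0,t_0+(d+1)n_j]$. Its residual is nonzero only at the *kicks* $t_0+in_j$. Spans of one scale are disjoint, and kicks of one scale are at least $n_j$ apart. By (6), its height $c_j=\gamma_j\max_t|\psi_j(t)|$ satisfies
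$$c_j\le C\gamma_jn_j^d\le CR_j^{-1/2}k_j^{-d}.\tag{7}$$

Let $\xi_t$ be the sum of the pulses retained in Step 4. All rules commute with time shifts, so
$$Y_t=(x_t+\xi_t,\theta_t,y^\circ)$$
is a fixed measurable function of $z_t$.

**Step 4: the bias is small.** In the mean-square case retain every pulse. Here $R_j\ge k_j/C$, so $c_j^2\le Ck_j^{-2d-1}$. Given the schedule, $\xi_t$ is a series with independent fair signs. It converges almost surely, is sub-Gaussian, and satisfies
$$\mathbb E|\xi_t|^2\le\sum_{j\ge j_0}c_j^2\le\varepsilon^2$$
for large $j_0$. Since $d\ge1$, (6) gives $\gamma_j\le C2^{-j}$. The residual is thus bounded by $C2^{-j_0}$, and there are no slips.

In the uniform case choose $R$ so large that (7) gives $c_j\le\varepsilon$. For a pulse of scale $j$, add up $c_i$ over those scales $i>j$ having a scheduled pulse whose span meets its span. Delete the pulse if this sum exceeds $\varepsilon$.

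At any time covered by a retained pulse, consider the smallest scale of such a pulse. That pulse contributes at most $\varepsilon$, and all larger scales together contribute at most $\varepsilon$. Hence $|\xi_t|\le2\varepsilon$ always. For small $\varepsilon$ there are no slips.

Deletions are rare. Conditionally on the schedule of scale $j$, a given pulse meets a pulse of scale $i>j$ with probability at most $Cn_i/\tau_i\le CR/k_i$. By (7) and Markov's inequality, its deletion probability is at most
$$\frac{C\sqrt R}{\varepsilon}\sum_{i>j}k_i^{-d-1}\le\frac1{16}$$
for large $j_0$.

The first $R_j$ positive start times of scale $j$ lie in $[1,t_j/2]$. In both cases, with probability at least $7/8$, at least half of these pulses are retained.

**Step 5: the ideal sampler.** One token determines the entire schedule, including deletions. The $x$ residual is
$$\xi_s-U\xi_{s-1}=e\sum_j\chi_j\gamma_jw_j(s),$$
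where the integers $w_j(s)$ are determined by the schedule. Almost surely only finitely many are nonzero at each time, since $\sum_j1/\tau_j<\infty$. By rational independence, this residual reveals exactly the signs of the scales that kick at time $s$.

A window is equivalent to its first token and its $L-1$ residuals. The $x$ part of the first token is uniform and independent of $(\theta,y)$. So, given a window, the signs of scales with a kick among those residuals are known, and all other signs are independent and fair.

The sampler therefore follows the true schedule. At a kick it copies the sign if the last $L-1$ residuals contain a kick of the same scale. Otherwise it draws a fresh sign. If $L\in O_j$, then $L<n_j$, so every generated kick of scale $j$ receives a fresh sign. Conditionally on $z_0$, these signs are independent of each other and of all other scales.

**Step 6: the error.** Fix $L\in O_j$. Let $Z$ be the $x_0$ coordinate of $\hat b_{t_j}$. The first kick of a retained scale-$j$ pulse, at time $s\in[1,t_j/2]$, contributes $\pm\phi_s$ to $Z$, where $\phi_s=\gamma_j\binom{t_j-s}{d}$. Since $t_j\ge3d$, (6) gives
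$$4/\sqrt{R_j}=4^{-d}A/\sqrt{R_j}\le\phi_s\le1.$$
If at least $R_j/2$ such pulses are retained, averaging over their fresh signs gives
$$\bigl|\mathbb E[\cos Z\mid z_0]\bigr|\le\prod_s\cos\phi_s\le\exp\Bigl(-\tfrac12\sum_s\phi_s^2\Bigr)\le\exp(-4).$$
Hence $\mathbb E\cos Z\le1/8+\exp(-4)<1/2$. Arc length dominates chord length, so
$$\epsilon_{L,t_j}^2\ge2-2\,\mathbb E\cos Z>1.$$
Thus $T_L^*(\delta)\le t_j\le g(L)$ for all $\delta\le1$. The total bias is at most $3\varepsilon$ in the chosen measure. ∎

### Proof of Corollary 6 (Integral Test)

Each of (1) and (2) implies
$$\sum_L\frac1L\left(\frac L{L+T_L^*}\right)^q<\infty.\tag{8}$$
Suppose $T_L^*\le Mg(L)$ for all large $L$. Then (8) holds with $Mg(L)$ in place of $T_L^*$. By monotonicity, the terms with indices in $[L/2,L]$ sum to at least a constant times $(L/(L+Mg(L)))^q$. Thus $g(L)/L\to\infty$, and so $\sum_LL^{q-1}/g(L)^q<\infty$.

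Conversely, suppose this series converges. We have
$$\max_{L\in O_j}(L/g(L))^q\le(2^{j+1}/g(2^j))^q,$$
and for $j\ge1$ the right side is at most a constant times the part of the series over $O_{j-1}$. Theorem 5 then supplies an encoder with $\limsup T_L^*/g(L)\le1$.

Finally, let $E$ be the set of $L\ge2$ with $T_L^*\le ML(\log L)^{1/q}$. By (8), $\sum_{L\in E}1/(L\log L)<\infty$. Kronecker's lemma gives $\sum_{L\in E,\,L\le x}1/L=o(\log x)$, which is the density statement. ∎
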